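# Exact Gaussian Predictives in Classification and the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Gaussian inference methods for classification output a Gaussian distribution over the logits. The predictive is the mean of this distribution after the output activation, and for the softmax it has no known closed form. Mucsányi, Da Costa and Hennig proposed changing the activation, and obtained approximate formulas that ignore correlations between classes. We determine how far a change of activation can go.

First, we construct an activation that, like the softmax, treats the classes symmetrically, preserves the order of the logits and parametrises the open simplex. For every mean and every covariance matrix, its predictive is given exactly by a one-dimensional integral of explicit functions.

Second, we show that exactness has a price. With $C$ classes, our activation becomes confident when the leading logit stands about $\sqrt C$ standard deviations above the others. For *every* symmetric activation that becomes confident at $C^{1/2-\delta}$ standard deviations, evaluating the predictive to high precision is #P-hard. No smoothness or algebraic form is assumed. Consequently, symmetry, log-concavity and tractable exact predictives are incompatible unless $\mathrm P=\mathrm P^{\#\mathrm P}$, although any two of them can be had together.

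## 1 Introduction

Consider a classification problem with input space $\mathcal X$ and $C$ classes, and let $\Delta^{C-1}$ be the probability simplex. Laplace approximations, heteroscedastic classifiers and Gaussian process output layers all assign to each input a Gaussian distribution over the logits. An *activation*, by which we mean any Borel map $a:\mathbb R^C\to\Delta^{C-1}$, turns this into a second-order distribution:
$$
\mathcal X\xrightarrow{\ \mathrm f\ }\mathcal G(\mathbb R^C)\xrightarrow{\ a_*\ }\mathcal P(\Delta^{C-1}).
$$
Here $\mathcal G$ denotes Gaussian measures and $\mathcal P$ denotes probability measures. The class probabilities reported to the user form the *predictive*
$$
p^a(\mu,\Sigma):=\mathbb E_{Y\sim\mathcal N(\mu,\Sigma)}[a(Y)]. \tag{1}
$$

For the softmax, (1) is usually estimated by sampling. Mucsányi, Da Costa and Hennig [1] observed that the activation is a design choice, which can be made with (1) in mind. They apply the normal distribution function $\Phi$ or the sigmoid to each logit and then normalise. The normalisation makes their formulas approximate, and only the diagonal of $\Sigma$ enters them. They leave open the search for tractable second-order distributions that model correlations.

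With two classes, the probit link $\Phi(y_1-y_2)$ is symmetric and log-concave, and its predictive is exact. We ask whether it has a counterpart for many classes.

A negative answer needs a definition of "closed form". We use the feature that separates a formula from a sampling scheme, namely that further digits are cheap. For a family of activations indexed by $C$, the problem $\mathrm{PRED}(a)$ is the following. Given a rational $\mu\in\mathbb R^C$, a rational positive definite $\Sigma$ and an integer $B$ in unary, compute (1) to within $2^{-B}$. We call $a$

- *tractable* if $\mathrm{PRED}(a)$ can be solved in time polynomial in the input length and $\|\Sigma\|$;
- *equivariant* if permuting the logits permutes the probabilities in the same way;
- *log-concave* if each $a_c$ is continuous and log-concave, so that the cross-entropy is convex in the logits;
- *confident* if, for all large $C$, $a_1(y)\ge 2/3$ at some $y$ with $\|y\|_\infty\le C^{O(1)}$.

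**Summary of Contributions.**

(i) We construct an equivariant, order-preserving parametrisation of the open simplex with exact predictives under arbitrary correlations (Section 3.2).

(ii) We obtain from it a family of correlated distributions on the simplex with exact first and second moments (Section 3.3).

(iii) We prove that every equivariant activation that is polynomially sharper than ours has a #P-hard predictive (Section 4.1).

(iv) We deduce hardness for all confident equivariant activations that are monotone or log-concave. This covers every confident choice of increasing element-wise function in the framework of [1] (Section 4.2).

The results can be summarised as a trilemma.

> Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no confident activation is equivariant, log-concave and tractable. Any two of these properties can be combined:
> 1. The softmax is equivariant and log-concave.
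> 2. The duel activation (Section 3.2) is equivariant and tractable.
> 3. The probit tree (Section 4.3) is log-concave and tractable.

## 2 Related Work

Sampling-free predictives go back to the probit approximation for two classes [2, 3]. Multi-class versions include fixed-form and mean-field approximations [4, 5], the Laplace bridge [6], and models built from independent binary outputs [1, 7]. None of these gives the multi-class predictive exactly. In discrete choice modelling, recent work evaluates (1) by quadrature over a low-dimensional factor structure [8] or by a trained emulator [9]. We allow every covariance matrix and treat the activation as the unknown.

Two known activations come close to our construction. The spherical softmax [10] normalises a quadratic function of each logit. Its predictive is the mean of a ratio of quadratic forms, which is a classical one-dimensional integral [11]. However, it is neither order-preserving nor injective. Averaging pairwise comparisons [12] preserves order, but never gives a class probability above $2/C$. We combine the two ideas. Tree-structured activations are also classical [13], and our treatment of them uses the differential equations of Plackett [14] and of Koyama and Takemura [15].

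Hardness is known for particular Gaussian integrals. Orthant probabilities count linear extensions, which is #P-hard [16], and Gaussian moments count perfect matchings, which is also #P-hard [17]. Hardness of the multinomial probit or the softmax is therefore to be expected. We know of no earlier result that applies to all activations with a given statistical property, or that locates the threshold at which hardness begins.

Our proof borrows two further ideas. Passing from a symmetric polynomial to its expression in generators by taking roots appears in Bläser and Jindal [18]; see [19] for hardness of specific symmetric polynomials. The fact that a function resembling a logical OR has high degree is due to Nisan and Szegedy [20]. We prove the version we need by interpolating at perfect squares, following Špalek [21].

## 3 Gaussian Inference with Exact Predictives

### 3.1 Motivation from Element-wise Models

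The formulas of [1] use only the means and variances of the logits. A useful exact formula cannot have this form.

**Proposition 3.1.** *Let $a$ be equivariant, and suppose that $p^a(\mu,\Sigma)$ depends on $\Sigma$ only through its diagonal. Then $p^a_c(\mu,\sigma^2I)\le 2/C$ for all $c$, $\mu$ and $\sigma>0$.*

The proof is in Appendix A.1.

In a normalised model $a_c=w_c/\sum_d w_d$, the obstacle to exact integration is the denominator. If it is a quadratic polynomial $Z$, the identity $1/Z=\int_0^\infty e^{-tZ}dt$ removes the obstacle, because $e^{-tZ}$ times a Gaussian density is proportional to a Gaussian density. For element-wise weights $w_c=\varphi(y_c)$, this forces $\varphi$ to be a positive quadratic, which cannot be strictly increasing. Pairwise weights avoid the conflict.

### 3.2 The Duel Activation

Let $\phi$ be the standard normal density, let $\xi\sim\mathcal N(0,1)$, and put
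$$
\psi(x):=\mathbb E\,(x+\xi)_+^2=(1+x^2)\Phi(x)+x\phi(x).
$$
This function is positive, has positive derivative, and satisfies $\psi(x)+\psi(-x)=1+x^2$. Define
$$
w_c(y):=\binom C2^{-1}\sum_{d\ne c}\psi(y_c-y_d),\qquad \operatorname{duel}(y):=\frac{w(y)}{Z(y)}, \tag{2}
$$
where
$$
Z(y):=\sum_c w_c(y)=1+\tfrac12y^\top Hy,\qquad H:=\frac4{C-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}C\Big). \tag{3}
$$
To sample a class from $\operatorname{duel}(y)$, draw a pair $\{c,d\}$ with probability proportional to $1+(y_c-y_d)^2$. Then choose between $c$ and $d$ with odds $\psi(y_c-y_d):\psi(y_d-y_c)$.

For $t\ge0$, write
$$
A_t=(I+t\Sigma H)^{-1},\qquad \mu_t=A_t\mu,\qquad \Sigma_t=A_t\Sigma,
$$
$$
\kappa_t=\sqrt{\det A_t}\,\exp\!\big(-t-\tfrac t2\mu^\top H\mu_t\big),\qquad \tau_{cd}(t)^2=1+(e_c-e_d)^\top\Sigma_t(e_c-e_d).
$$

**Theorem 3.2.** *The following hold for every $C\ge2$.*

*(a) The duel activation is equivariant and invariant under adding a constant to all logits. It preserves the strict order of the logits, and $\operatorname{duel}_c$ is strictly increasing in $y_c$. It is a real-analytic diffeomorphism from $\mathbf 1^\perp$ onto the open simplex.*

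*(b) For every mean $\mu$ and every covariance matrix $\Sigma$,*
$$
p_c^{\operatorname{duel}}(\mu,\Sigma)=\int_0^\infty\binom C2^{-1}\kappa_t\sum_{d\ne c}\tau_{cd}(t)^2\,\psi\!\left(\frac{\mu_{t,c}-\mu_{t,d}}{\tau_{cd}(t)}\right)dt. \tag{4}
$$

*(c) For every $R\ge0$,*
$$
p_1^{\operatorname{duel}}(Re_1,I)\ge\frac{2R^2}{2R^2+3C}. \tag{5}
$$

Appendix A.2 gives the proof. By (a), a network with this activation can output the same probability vectors as a softmax network, and it predicts the class with the largest logit. Section 5 shows that (4) can be evaluated in polynomial time.

### 3.3 Moments of the Gaussian Pushforwards

By Theorem 3.2(a), the law of $P=\operatorname{duel}(Y)$ determines the mean and covariance of all logit differences. This family of laws thus has as many identifiable parameters as the logistic-normal family [22]. Its moments are also explicit. From $Z^{-2}=\int_0^\infty te^{-tZ}dt$ and equation (8) below,
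$$
\mathbb E[P_cP_{c'}]=\binom C2^{-2}\int_0^\infty t\,\kappa_t\sum_{d\ne c,\ d'\ne c'}\mathbb E_{Y\sim\mathcal N(\mu_t,\Sigma_t)}\big[\psi(Y_c-Y_d)\,\psi(Y_{c'}-Y_{d'})\big]\,dt. \tag{6}
$$
By the definition of $\psi$, each inner expectation is $\mathbb E[U_+^2V_+^2]$ for a nondegenerate bivariate normal $(U,V)$. Such moments are finite expressions in $\phi$, $\Phi$ and the bivariate normal distribution function [23]. The Dirichlet moment matching of [1] can therefore be carried out with exact moments. Alternatively, one can use the pushforward itself, which keeps the correlations.

## 4 The Price of Exact Predictives

### 4.1 The Square-Root Barrier

Suppose that one logit stands $R$ standard deviations above the others. At a suitable temperature, the softmax identifies it once $R$ is of order $\sqrt{\log C}$. The guarantee (5) needs $R$ of order $\sqrt C$. Our main result shows that this gap cannot be closed by a better design.

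**Theorem 4.1.** *Let $a$ be any equivariant family of activations, and fix $\delta>0$. Suppose that for all large $C$ there are rationals $b$, $R$ and $\sigma>0$, computable in time polynomial in $C$, such that*
$$
p_1^a\big(b\mathbf 1+\sigma Re_1,\ \sigma^2I\big)\ \ge\ C^{\delta}\cdot\frac{1+R^2}{C}. \tag{7}
$$
*Then $\mathrm{PRED}(a)$ is #P-hard under deterministic polynomial-time Turing reductions. All queries of the reduction satisfy $\|\Sigma\|\le2\sigma^2$.*

The computation of $b,R,\sigma$ may itself use the oracle for $\mathrm{PRED}(a)$.

For $R\ge1$, the right-hand side of (5) is at least $\frac15\min\{1,(1+R^2)/C\}$. The threshold (7) is therefore sharp up to the factor $C^\delta$ throughout the range $1\le R\le\sqrt C$.

The proof is in Appendix B. After smoothing, the probability of class 1 is a symmetric function of the remaining logits, and so a function of their power sums. Gaussian integration handles the first two power sums easily. We show that (7) forces a dependence of high degree on the other power sums. A suitable covariance matrix then converts this dependence into the number of perfect matchings of a graph.

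### 4.2 Monotone and Log-Concave Activations

Each of the usual structural assumptions on an activation implies (7).

**Corollary 4.2.** *Let $a$ be equivariant and confident. Then $\mathrm{PRED}(a)$ is #P-hard, already for $\|\Sigma\|\le C^{O(1)}$, under any one of the following conditions:*

*(i) $a_c$ is nonincreasing in $y_d$ whenever $d\ne c$;*

*(ii) $\langle a(y)-a(y'),y-y'\rangle\ge0$ for all $y,y'$, as when $a$ is the gradient of a convex function;*

*(iii) $a$ is log-concave.*

Appendix C gives the proof. Condition (i) covers the softmax, the multinomial probit, and the normalised sigmoid and normalised $\Phi$ of [1]. Condition (ii) covers sparsemax.

### 4.3 Giving Up Equivariance

Place the classes at the leaves of a balanced binary tree, and assign one logit to each of its $C-1$ internal nodes. The last logit is unused. The *probit tree* is $a_c(y)=\prod_v\Phi(\pm y_v)$, where $v$ runs over the path to $c$ and the signs record the turns. It is log-concave and confident, and it maps onto the open simplex.

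**Proposition 4.3.** *The probit tree is tractable.*

The proof is in Appendix D.

## 5 Computational Cost

The integral (4) is well suited to the trapezoidal rule in $\log t$, a standard way to approximate $1/Z$ by exponential sums [24].

**Proposition 5.1.** *Let $I_c(t)$ be the integrand of (4), let $0<h\le1$, and put $t_j=e^{jh}$. For all $C$, $\mu$, $\Sigma$ and $c$,*
$$
\Big|\sum_{j\in\mathbb Z}h\,t_jI_c(t_j)-p_c^{\operatorname{duel}}\Big|\le3e^{-2\pi/h}\,p_c^{\operatorname{duel}}.
$$
*For $\varepsilon\le1/2$, an $\ell_1$ error of $\varepsilon$ is reached with $O\big(\log(1/\varepsilon)\log(\mathbb E[Z]/\varepsilon)\big)$ nodes, each costing $O(C^3)$ operations. Moreover, $\mathrm{PRED}(\operatorname{duel})$ can be solved in time polynomial in the input length.*

Appendix A.3 gives the proof. The cost of a node is of the same order as the Cholesky factorisation that precedes sampling. The number of nodes grows like $\log^2(1/\varepsilon)$, whereas the number of Monte Carlo samples grows like $\varepsilon^{-2}$. The approximations of [1] remain cheaper, at $O(C)$ operations.

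## 6 Conclusion and Limitations

A change of activation can make Gaussian predictives exact under arbitrary correlations, while keeping the symmetry, ordering and range of the softmax. Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, a tractable symmetric activation must give up log-concavity and needs a signal-to-noise ratio of about $\sqrt C$ to become confident.

The hardness results concern high precision. They do not rule out approximations with cost polynomial in $1/\varepsilon$, such as sampling. Formula (4) retains one scalar integral, and we have not trained networks with the duel activation. Whether the factor $C^\delta$ in (7) can be replaced by any unbounded function, under a stronger complexity assumption, remains open.

## References

[1] B. Mucsányi, N. Da Costa, P. Hennig. Rethinking approximate Gaussian inference in classification. *NeurIPS*, 2025. arXiv:2502.03366.

[2] D. Spiegelhalter, S. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20, 1990.

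[3] D. MacKay. The evidence framework applied to classification networks. *Neural Computation* 4, 1992.

[4] J. Daunizeau. Semi-analytical approximations to statistical moments of sigmoid and softmax mappings of normal variables. arXiv:1703.00091, 2017.

[5] Z. Lu, E. Ie, F. Sha. Mean-field approximation to Gaussian-softmax integral with application to uncertainty estimation. arXiv:2006.07584, 2020.

[6] M. Hobbhahn, A. Kristiadi, P. Hennig. Fast predictive uncertainty for classification with Bayesian deep networks. *UAI*, 2022.

[7] D. Markovic, C. Heins, A. Tschantz, C. Buckley. Variational filtering for Bayesian last layers with an independent binary probit surrogate. arXiv:2610.16578, 2026.

[8] P. Cotton. Scalable inversion of contests with correlated performances, including softmax and multinomial probit. arXiv:2609.01133, 2026.

[9] E. Huch, M. Keane. Amortized inference for correlated discrete choice models via equivariant neural networks. arXiv:2603.24705, 2026.

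[10] A. de Brébisson, P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. *ICLR*, 2016.

[11] J. Magnus. The exact moments of a ratio of quadratic forms in normal variables. *Annales d'Économie et de Statistique* 4, 1986.

[12] T. Hastie, R. Tibshirani. Classification by pairwise coupling. *Annals of Statistics* 26, 1998.

[13] F. Morin, Y. Bengio. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.

[14] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[15] T. Koyama, A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. *Japan Journal of Industrial and Applied Mathematics* 32, 2015.

[16] G. Brightwell, P. Winkler. Counting linear extensions. *Order* 8, 1991.

[17] L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8, 1979.

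[18] M. Bläser, G. Jindal. On the complexity of symmetric polynomials. *ITCS*, 2019.

[19] R. Curticapean, N. Limaye, S. Srinivasan. On the VNP-hardness of some monomial symmetric polynomials. *FSTTCS*, 2022.

[20] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.

[21] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[22] J. Aitchison, S. Shen. Logistic-normal distributions: some properties and uses. *Biometrika* 67, 1980.

[23] R. Kan, C. Robotti. On moments of folded and truncated multivariate normal distributions. *Journal of Computational and Graphical Statistics* 26, 2017.

[24] G. Beylkin, L. Monzón. Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis* 28, 2010.

[25] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261, 2019.

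[26] V. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *Journal of Symbolic Computation* 33, 2002.

## A Gaussian Integral Derivations

### A.1 Predictives That Ignore Correlations (Proposition 3.1)

For $d\ne e$, differentiating the Gaussian density in the symmetric entry $\Sigma_{de}$ is the same as applying $\partial_{\mu_d}\partial_{\mu_e}$. The hypothesis therefore says that all these mixed derivatives of $p(\mu):=p^a(\mu,\sigma^2I)$ vanish. Hence
$$
p(\mu)=p(0)+\sum_d\big(p(\mu_de_d)-p(0)\big).
$$
Put $g(x)=1/C-p_2(xe_1)$. Equivariance and $\sum_cp_c=1$ give
$$
p_c(\mu)=\frac1C+\sum_{d\ne c}\big(g(\mu_c)-g(\mu_d)\big).
$$
Since $p_c\ge0$ for all $\mu$, we have $(C-1)(\sup g-\inf g)\le1/C$. Thus $p_c\le2/C$. ∎

### A.2 The Duel Activation (Theorem 3.2)

Equation (3) follows from $\psi(x)+\psi(-x)=1+x^2$ and $\sum_{c<d}(y_c-y_d)^2=y^\top(CI-\mathbf 1\mathbf 1^\top)y$.

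**(a)** Equivariance, shift invariance and analyticity are immediate. If $y_c>y_e$, a term-by-term comparison gives $w_c>w_e$. Raising $y_c$ raises $w_c$ and lowers every other weight, so it raises $\operatorname{duel}_c$.

Suppose that $\operatorname{duel}(y+h)=\operatorname{duel}(y)$ with $h$ not constant. Then $w(y+h)=\lambda w(y)$ for some $\lambda>0$. The weight strictly increases at a coordinate where $h$ is largest, so $\lambda>1$. It strictly decreases at a coordinate where $h$ is smallest, so $\lambda<1$. This contradiction proves injectivity on $\mathbf 1^\perp$.

Likewise, for nonconstant $h$ the derivative $Dw(y)h$ has entries of both signs, so it is not a multiple of $w(y)$. Hence the differential of duel is injective on $\mathbf 1^\perp$, and duel is a local diffeomorphism with open image.

The class with the smallest logit has $w_c\le1/C$, because $\psi(0)=1/2$. Thus $\min_c\operatorname{duel}_c(y)\le1/(CZ(y))$, which tends to $0$ as $y\to\infty$ in $\mathbf 1^\perp$. The image is therefore also closed in the open simplex. By connectedness, it is the whole open simplex.

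**(b)** Completing the square gives
$$
e^{-tZ(y)}\,\mathcal N(\mu,\Sigma)(dy)=\kappa_t\,\mathcal N(\mu_t,\Sigma_t)(dy) \tag{8}
$$
for positive definite $\Sigma$, and by continuity for singular $\Sigma$. For $X\sim\mathcal N(m,v)$ independent of $\xi$,
$$
\mathbb E\psi(X)=\mathbb E(X+\xi)_+^2=(1+v)\,\psi\big(m/\sqrt{1+v}\big).
$$
By Tonelli's theorem, $\mathbb E[w_c/Z]=\int_0^\infty\mathbb E[w_ce^{-tZ}]\,dt$. Substituting the two identities gives (4).

**(c)** Let $Y\sim\mathcal N(Re_1,I)$, and let $\bar Y$ be the average of $Y_2,\dots,Y_C$. By Jensen's inequality, $\psi(x)\ge x_+^2$ and $w_1\ge\frac2C(Y_1-\bar Y)_+^2$. Also $\mathbb EZ=3+2R^2/C$. The function $(x,z)\mapsto x_+^2/z$ is jointly convex for $z>0$, so
$$
\mathbb E\frac{w_1}Z\ge\frac{2R^2/C}{3+2R^2/C}.\qquad∎
$$

### A.3 The Quadrature Rule (Proposition 5.1)

For $Z>0$, the function $x\mapsto Ze^x\exp(-Ze^x)$ has Fourier transform $Z^{i\omega}\Gamma(1-i\omega)$. Its modulus is $\sqrt{\pi\omega/\sinh\pi\omega}$, which is at most $e^{-|\omega|}$ for $|\omega|\ge2\pi$. Poisson summation gives
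$$
\Big|\sum_jh\,t_jZe^{-t_jZ}-1\Big|\le2\sum_{n\ge1}e^{-2\pi n/h}\le3e^{-2\pi/h}.
$$
Multiply by $\operatorname{duel}_c(Y)$ and take expectations. Since $I_c(t)=\mathbb E[\operatorname{duel}_c(Y)\,Ze^{-tZ}]$, this proves the first claim.

Dropping the nodes below $t_-$ removes total mass at most $\mathbb E[Z]\sum_{t_j<t_-}ht_j\le2t_-\mathbb E[Z]$. Since $Z\ge1$ and $xe^{-x}$ decreases on $[1,\infty)$, dropping the nodes above $t_+\ge e$ removes at most $\int_{t_+/e}^\infty e^{-t}dt$. The choices
$$
h=\frac1{\log(9/\varepsilon)},\qquad t_-=\frac{\varepsilon}{6\,\mathbb E[Z]},\qquad t_+=e\log(3/\varepsilon)
$$
give the stated error and number of nodes.

Finally, $\log\mathbb E[Z]$ is polynomial in the input length, $\det(I+t\Sigma H)\ge1$, and $\tau_{cd}\ge1$. Polynomially many bits of working precision therefore suffice, and $\exp$ and $\Phi$ can be evaluated to that precision in polynomial time. ∎

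## B Analysis of the Square-Root Barrier (Theorem 4.1)

We reduce from counting perfect matchings, which is #P-hard [17]. We use two other published facts.

- Let $\gamma=\mathcal N(0,1)$, let $\gamma_n$ be the empirical measure of $n\ge2$ independent samples from $\gamma$, and let $W_2$ be the quadratic Wasserstein distance. Then $\mathbb E\,W_2^2(\gamma_n,\gamma)=O(\log n/n)$ [25].
- All complex roots of a rational polynomial can be approximated to $B$ bits in time polynomial in $B$ and the length of its coefficient list [26].

### B.1 Smoothing the Activation

Replacing $a(y)$ by $a(b\mathbf 1+\sigma y)$, we may assume $b=0$ and $\sigma=1$. We may also assume $\delta\le1$.

Let the input graph have $k-1$ vertices, with $k$ odd. Adding disjoint edges does not change the number of perfect matchings, so we may take $k$ larger than any constant. Fix an integer $r\ge14/\delta$ and set
$$
N=k^r,\qquad C=N+1,\qquad m=k^{r-2},\qquad D=50k^{r-4},\qquad \eta^2=1-k^{-4}.
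$$
Let $R$ be the number that (7) provides for this $C$. For $x\in\mathbb R^C$ and $y\in\mathbb R^N$, define
$$
G(x)=p_1^a(x,\eta^2I),\qquad F(y)=G(R,y).
$$
The function $F$ is symmetric and takes values in $[0,1]$. By equivariance, classes with equal means have equal predictive probabilities. Hence
$$
F(y)\le\frac1{j+1}\quad\text{if at least $j$ coordinates of $y$ equal }R. \tag{9}
$$

Differentiating the Gaussian density $j$ times in one direction produces a Hermite polynomial of $L^2$ norm $\sqrt{j!}$. Since $\eta^2\ge1/2$,
$$
\Big|\frac{d^j}{dt^j}F(ty)\Big|\le\sqrt{j!}\,\big(2\|y\|_2^2\big)^{j/2}\qquad(t\in\mathbb R). \tag{10}
$$

Let $T$ be the Taylor polynomial of $F$ at $0$ of degree $D$. The same Hermite bound, applied in each coordinate, shows that the coefficients of $T$ are at most $2^{D/2}$ in absolute value. By (10) and $n!\ge(n/e)^n$,
$$
|F(y)-T(y)|\le\Big(\frac{2e\|y\|_2^2}{D+1}\Big)^{(D+1)/2}\le2^{-D}\qquad\text{if }\|y\|_2^2\le D/25. \tag{11}
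$$

For a vector $y$ of any length, write $S_j(y)=\sum_iy_i^j$ and $S(y)=(S_1(y),\dots,S_D(y))$. Since $T$ is symmetric, there is a real polynomial $Q$ of degree at most $D$ with
$$
T(y)=Q(S(y))\qquad\text{for all }y\in\mathbb C^N.
$$

### B.2 A Base Point with Repeated Blocks

**Lemma B.1.** *One can compute in polynomial time a vector $u\in\mathbb Q^m$ with $S_1(u)=0$ and $\frac12k^{r-6}\le S_2(u)\le2k^{r-6}$, such that the concatenation $y^0\in\mathbb Q^N$ of $k^2$ copies of $u$ satisfies*
$$
F(y^0)\ge\theta:=\frac{(1+R^2)k^7}{C}.
$$

*Proof.* Divide $\mathbb R$ into $m$ intervals of equal Gaussian measure, and take the conditional mean of $\gamma$ on each. Optimal couplings on the line are monotone, so these $m$ points minimise the $W_2$ distance to $\gamma$ among all empirical measures of $m$ points.

Round them to multiples of $1/m$, preserving the symmetry under negation. Call the resulting vector $\bar u$ and its empirical measure $\nu$. By the first fact above,
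$$
W_2^2(\nu,\gamma)=O(\log m/m).
$$
In particular $S_2(\bar u)/m\to1$. Thus $u=\bar u/k^2$ has the stated power sums.

Let $g_0\in\mathbb R$ and $g\in\mathbb R^N$ be independent standard Gaussians. The distance from $g$ to the nearest permutation of $k^2y^0$ is $\sqrt N\,W_2(\gamma_N,\nu)$, where $\gamma_N$ is the empirical measure of $g$. This distance is a 1-Lipschitz function of $g$, and its mean is $O(k\sqrt{\log k})$ by the triangle inequality.

By Gaussian concentration, with probability at least $1-C^{-2}$ both this distance and $|g_0|$ are $O(k\sqrt{\log k})$. On that event, $(R+g_0/k^2,\ g/k^2)$ lies within distance $1$ of $(R,y)$ for some permutation $y$ of $y^0$.

Now let $\|x-x'\|_2\le1$. Under $\mathcal N(x',\eta^2I)$, the log-likelihood ratio against $\mathcal N(x,\eta^2I)$ is normal with mean at most $1$ and variance at most $2$. It exceeds $1+3\sqrt{\log C}$ with probability at most $C^{-2}$. Hence
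$$
G(x')\le e^{1+3\sqrt{\log C}}\,G(x)+C^{-2}.
$$
Since $\eta^2+k^{-4}=1$, hypothesis (7) gives
$$
(1+R^2)C^{\delta-1}\le\mathbb E\,G\big(R+g_0/k^2,\ g/k^2\big)\le e^{1+3\sqrt{\log C}}F(y^0)+2C^{-2}.
$$
For large $k$, it follows that $F(y^0)\ge(1+R^2)C^{\delta/2-1}$. Finally, $C^{\delta/2}\ge k^7$. ∎

### B.3 High Degree beyond the First Two Power Sums

**Lemma B.2.** *One can compute in polynomial time a vector $v\in\mathbb Q^D$ with $v_1=v_2=0$ such that the polynomial $q(x):=Q(S(y^0)+xv)$ satisfies*
$$
\max_{x\in\{0,1,\dots,D\}}|q^{(k)}(x)|\ge\frac{2^{-D}}{C\,k!}. \tag{12}
$$

*Proof.* Put
$$
M=\Big\lfloor \frac{k^{r-6}}{4(1+R^2)}\Big\rfloor .
$$
Lemma B.1 implies $\theta\le1$, so $M\theta\ge k/8-1\ge16$ for large $k$.

Let $u'\in\mathbb R^m$ have $M$ entries $R$, $M$ entries $-R$, one pair of entries $\pm\omega$, and zeros elsewhere, where $\omega^2=S_2(u)/2-MR^2\ge0$. Set $v=S(u')-S(u)$. Then $v_1=v_2=0$. The vector $v$ is rational, because the odd powers of $\omega$ cancel.

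For $0\le j\le k^2$, obtain $y^j$ from $y^0$ by replacing $j$ copies of $u$ by $u'$. Then $T(y^j)=q(j)$ and $\|y^j\|_2^2=k^2S_2(u)\le D/25$. By Lemma B.1, (9) and (11),
$$
q(0)\ge\theta-2^{-D},\qquad |q(j)|\le\frac1{jM}+2^{-D}\quad(1\le j\le k^2).
$$

Apply the mean value theorem for divided differences at the nodes $0,1,4,\dots,k^2$. For some $x_*\in[0,k^2]$,
$$
\frac{q^{(k)}(x_*)}{k!}=\sum_{j=0}^k\frac{q(j^2)}{\prod_{0\le i\le k,\ i\ne j}(j^2-i^2)}.
$$
For $j=0$ the denominator has absolute value $(k!)^2$. For $j\ge1$ its absolute value is $(k-j)!\,(k+j)!/2\ge(k!)^2/2$. Therefore
$$
k!\,|q^{(k)}(x_*)|\ge q(0)-2\sum_{j=1}^k|q(j^2)|\ge\theta-\frac4M-(2k+1)2^{-D}\ge\frac\theta2\ge\frac1C .
$$

The polynomial $q^{(k)}$ has degree at most $D$, and $x_*\in[0,D]$. On $[0,D]$, the $i$-th Lagrange basis polynomial for the nodes $0,\dots,D$ is at most $\binom Di$ in absolute value. So $|q^{(k)}(x_*)|$ is at most $2^D$ times the left-hand side of (12). ∎

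### B.4 Gaussian Integrals of the Taylor Polynomial

**Lemma B.3.** *Let $\mu\in(\mathbb Q+i\mathbb Q)^N$, let $V$ be a rational matrix with $N$ rows, and let $g$ be a standard Gaussian vector. With an oracle for $\mathrm{PRED}(a)$, one can compute $\mathbb E\,T(\mu+Vg)$ to within $2^{-B}$ in time polynomial in $B$ and the input length. All queries have $\|\Sigma\|\le2$.*

*Proof.* First let $\mu$ be real, and put $f(t)=\mathbb E\,F(t(\mu+Vg))$. This is the first entry of the predictive at mean $(R,t\mu)$ and covariance $\eta^2I+t^2(0\oplus VV^\top)$. By (10) we may differentiate under the expectation, which gives
$$
\mathbb E\,T(\mu+Vg)=\sum_{j=0}^D\frac{f^{(j)}(0)}{j!}.
$$
Inequality (10) also gives an explicit bound $K=2^{\mathrm{poly}}$ on $\sup_t|f^{(j)}(t)|$ for all $j\le D+1$.

The $j$-th forward difference quotient at $0$ with step $h$ is within $jhK$ of $f^{(j)}(0)$. It amplifies oracle errors by at most $(2/h)^j$. A step $h=2^{-\mathrm{poly}}$ and polynomially many oracle bits therefore suffice. Taking $h$ small enough also ensures $\|\Sigma\|\le2$.

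For complex $\mu$, the map $s\mapsto\mathbb E\,T(\operatorname{Re}\mu+s\operatorname{Im}\mu+Vg)$ is a polynomial of degree at most $D$. Interpolate it at $s=0,\dots,D$ and evaluate it at $s=i$. This loses only polynomially many bits. ∎

By the bound on the coefficients of $T$, the quantity $\mathbb E\,T(\mu+Vg)$ is $2^{\mathrm{poly}}$-Lipschitz in $\mu$ when all entries are at most $2^{\mathrm{poly}}$. The lemma thus also applies when entries of $\mu$ are the roots of a given rational polynomial.

### B.5 Counting Perfect Matchings

*Proof of Theorem 4.1.* Solve a Vandermonde system for rationals $\lambda_1,\dots,\lambda_{D-2}$ with
$$
4j(j-1)(j-2)\sum_{l=1}^{D-2}\lambda_l\,l^{\,j-3}=v_j\qquad(3\le j\le D).
$$
For variables $\alpha,\beta,\zeta$, let $\Lambda(\alpha,\beta,\zeta)$ be the vector with the $4(D-2)$ entries
$$
l+s\alpha+s'\beta+ss'\lambda_l\zeta,\qquad 1\le l\le D-2,\quad s,s'\in\{\pm1\}.
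$$
Changing the signs of any two of $\alpha,\beta,\zeta$ permutes these entries. So in any symmetric polynomial of the entries, the exponents of $\alpha,\beta,\zeta$ in each monomial have the same parity. The multinomial theorem and $v_1=v_2=0$ then give
$$
S(\Lambda(\alpha,\beta,\zeta))\equiv S(\Lambda(0,0,0))+\alpha\beta\zeta\,v\pmod{\alpha^2,\beta^2,\zeta^2}. \tag{13}
$$

Fix $x\in\{0,\dots,D\}$. By Newton's identities, there is $z\in\mathbb C^D$ with
$$
S(z)=S(y^0)+xv-k\,S(\Lambda(0,0,0)).
$$
Its entries are the roots of a monic rational polynomial that can be computed in polynomial time. Since $(4k+1)D\le N$ for large $k$, we can form the vector
$$
Y=\big(z,\ \Lambda(\alpha_1,\beta_1,\zeta_1),\ \dots,\ \Lambda(\alpha_k,\beta_k,\zeta_k),\ 0,\dots,0\big)
$$
of length $N$. Consider $T(Y)$ as a polynomial in the $3k$ variables. By (13), modulo their squares it equals $q\big(x+\sum_i\alpha_i\beta_i\zeta_i\big)$. Hence
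$$
\text{the coefficient of }\prod_{i=1}^k\alpha_i\beta_i\zeta_i\text{ in }T(Y)\text{ is }q^{(k)}(x). \tag{14}
$$

Let $\xi_1,\dots,\xi_k$ be independent standard normals, and put $\xi_{k+1}=\xi_1$. Let $L_1,\dots,L_k$ be affine functions, with coefficients in $\{0,1\}$, of further independent standard normals. Substitute
$$
\alpha_i=t\xi_i,\qquad\beta_i=t\xi_{i+1},\qquad\zeta_i=tL_i ,
$$
and call the resulting random vector $Y(t)$. We claim that the coefficient of $t^{3k}$ in $\mathbb E\,T(Y(t))$ is
$$
q^{(k)}(x)\ \mathbb E\prod_{i=1}^kL_i . \tag{15}
$$

To see this, take a monomial of $T(Y)$ of total degree $3k$, and let $\epsilon_i$ be the common parity of its three exponents in block $i$. After the substitution, the exponent of $\xi_i$ has parity $\epsilon_{i-1}+\epsilon_i$, with indices modulo $k$. The expectation therefore vanishes unless all the $\epsilon_i$ agree. They cannot all be even, because $3k$ is odd. So all $3k$ exponents are odd, and as they sum to $3k$, they all equal $1$. The claim now follows from (14) and $\mathbb E\prod_i\xi_i^2=1$.

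The function $t\mapsto\mathbb E\,T(Y(t))$ is a polynomial of degree at most $D$. Lemma B.3 and interpolation at $t=0,\dots,D$ therefore give (15) to any polynomial number of bits. We use this twice.

First take all $L_i=1$. This computes $q^{(k)}(x)$ for each $x\in\{0,\dots,D\}$. By Lemma B.2, we find an $x$ with $|q^{(k)}(x)|\ge2^{-D-1}/(C\,k!)$.

Next attach an independent standard normal $g_e$ to each edge $e$ of the graph. Put $L_i=\sum_{e\ni i}g_e$ for the vertices $i=1,\dots,k-1$, and put $L_k=1$. In each term of the expansion of $\prod_iL_i$, every vertex chooses an incident edge. The term has expectation $1$ if each chosen edge is chosen by both of its endpoints, and $0$ otherwise. Thus $\mathbb E\prod_iL_i$ is the number of perfect matchings.

This number is an integer of size at most $k^k$, and $|q^{(k)}(x)|\ge2^{-\mathrm{poly}(k)}$. Dividing (15) by $q^{(k)}(x)$ and rounding recovers it in polynomial time. Undoing the rescaling of Section B.1 gives $\|\Sigma\|\le2\sigma^2$ for all queries. ∎

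## C Analysis of the Standard Activations (Corollary 4.2)

By confidence, there is a fixed integer $n$ such that, for large $C$, some $y^\circ$ satisfies $a_1(y^\circ)\ge2/3$ and $\|y^\circ\|_\infty\le\sigma:=C^n$. Let $R=\lceil C^{1/4}\rceil$ and $g\sim\mathcal N(0,I_C)$. The event $\|g\|_\infty+1\le R/12$ has probability tending to $1$.

In each case we choose $b$ and a sign so that $Y=b\mathbf 1+\sigma(\pm Re_1+g)$ satisfies $a_1(Y)\ge1/2$ on this event. Then (7) holds with $\delta=1/4$ for large $C$.

**(i)** Take $b=-\sigma R/2$ and the plus sign. Then $Y_1\ge y_1^\circ$, and $Y_d\le y_d^\circ$ for $d\ne1$. The probabilities sum to $1$, so $a_1$ is nondecreasing in $y_1$. Hence $a_1(Y)\ge a_1(y^\circ)$.

**(ii)** Take $b=0$ and the plus sign. Then $Y-y^\circ=\sigma(Re_1+h)$ with $\|h\|_\infty\le R/12$. Monotonicity gives $R\,(a_1(Y)-a_1(y^\circ))\ge-2\|h\|_\infty$, so $a_1(Y)\ge1/2$.

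**(iii)** The nonempty sets $\{a_c\ge s\}$, $s>0$, are superlevel sets of the closed concave function $\log a_c$. They therefore share one recession cone $K_c$, which is closed and convex.

These cones cover $\mathbb R^C$. Indeed, for any $h$, some class satisfies $a_c(th)\ge1/C$ for arbitrarily large $t$, and then $h\in K_c$. By equivariance, each $K_c$ has nonempty interior. The interiors are disjoint, since a common interior point $h$ of $K_c$ and $K_d$ would give $a_c(th)\ge2/3$ and $a_d(th)\ge2/3$ for large $t$.

An interior point of $K_1$ with $h_1=h_d$ is fixed by the transposition of $1$ and $d$, so it would also be interior to $K_d$. Thus $K_1$ lies on one side of each hyperplane $\{h_1=h_d\}$. The side is the same for all $d$, because $K_1$ is invariant under permutations of $2,\dots,C$.

Put $E_c=\{h:h_c=\max_dh_d\}$. We have shown that either $K_c\subseteq E_c$ for all $c$, or $K_c\subseteq-E_c$ for all $c$. The $K_c$ are closed and cover $\mathbb R^C$, so these inclusions are equalities.

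Take $b=0$ and the corresponding sign. Then $Y-y^\circ\in K_1$, so $a_1(Y)\ge2/3$. The reduction finds a sign for which (7) holds by querying both predictives and choosing the larger. ∎

## D Analysis of the Probit Tree (Proposition 4.3)

Write each factor as $\Phi(x)=\Pr(x+\xi\ge0)$ with its own independent $\xi$. Each predictive probability then becomes $\Pr(X\ge0)$ for a Gaussian vector $X$ of dimension $d\le\lceil\log_2C\rceil$, whose covariance lies between $I$ and $(1+\|\Sigma\|)I$. After dividing $X$ by a suitable integer, we have $X\sim\mathcal N(m,I-A)$ with $m$ and $A$ rational, $0\preceq A\preceq(1-\epsilon)I$, and $1/\epsilon$ polynomial in $C$ and $\|\Sigma\|$.

Put $K=I-tA$, and let $U(m,t)$ be the integral of the density of $\mathcal N(m,K)$ over the positive orthant. For complex $t$ with $|t|\le1+\epsilon/2$, each eigenvalue $\lambda$ of $K$ has $\operatorname{Re}\lambda\ge\epsilon/2$ and $|\lambda|\le2$. The complex density has $L^1$ norm
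$$
\prod_\lambda\big(|\lambda|/\operatorname{Re}\lambda\big)^{1/2}\le(4/\epsilon)^{d/2}.
$$
So $U$ is analytic in $t$ on this disc and obeys the same bound. By Cauchy's estimates, its first $O\big((B+d\log(4/\epsilon))/\epsilon\big)$ Taylor coefficients at $t=0$ determine $U(m,1)$ to $B$ bits.

To compute these coefficients we follow [14, 15]. For $J\subseteq\{1,\dots,d\}$, let $U_J=\big(\prod_{i\in J}\partial_{m_i}\big)U$. This is the integral of the density $f$ over the face of the orthant on which $x_J=0$. Since $\sum_jK_{ij}\partial_{m_j}f=(x_i-m_i)f$,
$$
\sum_jK_{ij}\,\partial_{m_j}U_J=-m_iU_J\quad(i\in J),\qquad\partial_{m_j}U_J=U_{J\cup\{j\}}\quad(j\notin J).
$$
Inverting $K_{JJ}$ expresses every $\partial_{m_j}U_J$ as a linear combination of the $U_{J'}$, with coefficients affine in $m$ and rational in $t$. The heat equation
$$
\partial_tU_J=-\tfrac12\sum_{i,j}A_{ij}\,\partial_{m_i}\partial_{m_j}U_J
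$$
thus becomes an explicit linear system of $2^d\le2C$ ordinary differential equations in $t$. Its coefficients are rational functions that are regular at $t=0$.

The initial values $U_J(m,0)$ are products of values of $\phi$ and $\Phi$. The power series recurrence for the system gives the $n$-th Taylor coefficient of $U$ as a rational combination of these values, in time polynomial in $n$, $C$ and the input length. ∎
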